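# Tight Bounds for Local Rule-based Sybil Detection with Public Labels and Many Attack Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Jia, Zhang, and Gong describe structure-based Sybil detectors as *local rules*, and they state that an averaging rule accepts $O(g\log|V|/d(\mathcal S))$ Sybils under $g$ random attack edges. We determine how much any other local rule can improve on averaging. Our rules may be nonlinear and non-monotone and may run forever, but they use no node identifiers or private randomness. The attacker knows the labels, wires the Sybils after seeing $g$ uniformly random victims, and may withdraw attack edges.

Let the benign region have $n$ nodes, minimum degree at least $d$, average degree at most $3d$, and spectral gap at least $\gamma$, and put $\tau=\gamma^{-1}\ln n$. For fixed $\varepsilon>0$, $d\le n^{\varepsilon/2}$, $\gamma\le c_0\varepsilon/d$, and $n^{1/2+\varepsilon}\le g\le\gamma dn$, we prove that the best local rule accepts
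$$n\left(e^{\Theta(g\tau/(dn))}-1\right)$$
Sybils in the worst case. Averaging attains this bound. The lower bound comes from one attack that works against all local rules at once and withdraws only an $\varepsilon$ fraction of its edges. It uses a benign region with high-degree hubs. In this model, no local rule removes the logarithmic factor, and no local rule gains a factor of the average Sybil degree $d(\mathcal S)$.

## 1 Introduction

Structure-based Sybil detection looks for fake accounts using only a social graph and a few labeled users. Its standard security measure is the number of Sybils accepted per *attack edge*, that is, per edge between a Sybil and a benign user. SybilLimit [2] and SybilRank [3] accept $O(\log n)$ Sybils per attack edge when the benign region is fast mixing. The best earlier lower bound that we know of is $\Omega(1)$ [2].

Wang et al. [1] observed that random-walk and belief-propagation detectors have a common form: each repeatedly applies a local rule at every node. They proposed to improve detection by searching for better local rules. For a simplified version of their rule SybilSCAR-D, they derived the bound $O(g\log|V|/d(\mathcal S))$ from approximate equations for the average score in each region. They left open the guarantee of a second rule, SybilSCAR-C, and the theoretical comparison of local rules.

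**Our work.** We find the limit of that search under the assumptions listed in the abstract.

First, we design the *twin attack*. It produces Sybils that have exactly the same state as benign nodes, in every iteration of every local rule. That equitable partitions force equal states is classical. The difficulty is to create such a partition when the attacker cannot choose its victims or change a benign edge. The attack uses its victims to enlarge each distance layer around the labels by a small factor. These factors multiply over $\Theta(\log n)$ layers.

Second, we prove a matching guarantee for averaging. It holds against the same attacker, including when $g$ is far above $n/\log n$.

Our contributions are as follows.

- We prove a lower bound for all local rules. It holds for a particular labeled node when $g\ge n^{1/2+\varepsilon}$. When $g\ge n^{2/3+\varepsilon}$, it holds for every placement of up to $g^3/n^{2+2\varepsilon}$ public labels.
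- We show that the bound is tight in $n$, $g$, $\gamma$, and $d$ together, throughout the stated range. For $g\le dn/\tau$ it equals $\Theta(g\tau/d)$. The degree in the denominator is the minimum benign degree.
- We locate the homophily that local rules need. On some fast-mixing benign regions, an $O(1/\log n)$ fraction of attack edges lets Sybils outnumber benign users while every local rule has AUC $1/2\pm o(1)$.

## 2 Related Work

### 2.1 Guarantees for Structure-based Methods

**Local rules.** SybilRank [3] and SybilSCAR [1] are linear local rules, and SybilBelief [4] is a nonlinear one. Furutani et al. [5] compare such methods as graph filters, and Heeb et al. [6] learn the rule with graph neural networks. Alvisi et al. [7] prove guarantees for personalized PageRank. For $g\le dn/\tau$, our upper bound is a version of the escape-probability argument in [2], [3], [7], and we do not claim that idea as new.

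**Other methods.** SybilLimit [2] uses random routes. Gatekeeper [8] accepts $O(\log g)$ Sybils per attack edge on random expanders. Bressan et al. [9] recover corrupted vertices with adaptive label queries. These methods use identifiers, private randomness, or queries, so our lower bound does not apply to them.

### 2.2 Lower Bounds and Indistinguishability

Yu et al. [2] prove their $\Omega(1)$ bound for protocols based on mixing time. Ours is larger by at least a logarithmic factor, and it concerns a different class of methods. Cheng and Friedman [10] defeat symmetric reputation functions by duplicating the graph, an argument that does not apply once there is a trusted node.

Lemma 1 below is known in several forms: for anonymous networks [11], PageRank [12], belief propagation [13], and graph neural networks [14]. Our contribution is the construction to which we apply it.

## 3 Problem Definition

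### 3.1 Structure-based Sybil Detection

A social network is a simple undirected graph $G=(V,E)$. It consists of a benign region $B$ on $n$ nodes, a set $\mathcal S$ of Sybils with edges among them, and attack edges between the two. A nonempty set $L$ of benign nodes is labeled. Each node $u$ has a prior $q_u$, with $q_u<1/2$ on $L$ and $q_u=1/2$ elsewhere. Labeled Sybils are treated in Section 6.4.

A detector assigns a score $p_u$ to each node, and a threshold $\theta$ *accepts* the nodes with $p_u\le\theta$. The detector's *loss* is the least number of Sybils accepted by a threshold that accepts at least half of the benign nodes. The threshold may thus be chosen in hindsight. The *AUC* is the probability that a uniform Sybil scores above an independent uniform benign node, with ties counted as one half.

**Definition 1.** $\mathfrak B(n,d,\gamma)$ is the set of connected $n$-node graphs with minimum degree at least $d$ and average degree at most $3d$ in which every nontrivial eigenvalue of the random walk has absolute value at most $1-\gamma$.

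We write
$$\rho=\frac gn,\qquad \tau=\frac{\ln n}{\gamma},\qquad \Lambda=\frac{g\tau}{dn}.$$
Graphs in $\mathfrak B(n,d,\gamma)$ mix in $O(\tau)$ steps. For constant $\gamma$ they are fast mixing in the usual sense.

### 3.2 Threat Model

The graph $B$ and the set $L$ are fixed first. A set $U$ of $g$ benign *victims* is then drawn uniformly at random. These are the users who accept a friend request.

The attacker sees $B$, $L$, and $U$. It creates any graph on any number of Sybils and joins each victim to at most one Sybil. A victim joined to no Sybil corresponds to a *withdrawn* edge.

Our upper bound allows any number of withdrawals, while our attack makes at most $\varepsilon g$. We prove no lower bound for the more restrictive model in which the Sybil region is fixed in advance and both ends of each attack edge are random.

## 4 The Local Rule-based Framework

### 4.1 General Local Rules

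We make the framework of [1] as broad as our proof permits. Let $\Gamma_u$ be the set of neighbors of $u$, and let double braces denote multisets.

**Definition 2.** A *local rule* starts with states $s_u^{(0)}=q_u$ and empty messages $m_{uv}^{(0)}$. In iteration $t\ge1$ it sets
$$m_{uv}^{(t)}=\mathrm{Msg}_t\big(s_u^{(t-1)},\,m_{vu}^{(t-1)}\big),$$
$$s_u^{(t)}=\mathrm{Upd}_t\Big(s_u^{(t-1)},\ \{\!\{m_{vu}^{(t)}:v\in\Gamma_u\}\!\},\ \{\!\{s_v^{(t-1)}:v\in V\}\!\}\Big).$$
The score $p_u$ is a function of the sequence $(s_u^{(t)})_{t\ge0}$. All these functions are arbitrary, but they are the same at every node.

The last argument of $\mathrm{Upd}_t$ allows global normalization and global stopping criteria. The functions may depend on $B$, $L$, $g$, and a random string shared by all nodes.

The definition includes the additive, multiplicative, and linearized rules of [1], with constant or degree-dependent weights. It also includes message-passing neural networks whose inputs are labels and degrees. It excludes side information about unlabeled nodes.

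### 4.2 Twins

A partition of $V$ is *equitable* if any two nodes in the same class have equally many neighbors in each class. We call such nodes *twins*.

**Lemma 1** (cf. [11]–[14]). *If the priors are constant on each class of an equitable partition, then every local rule gives twins equal scores.*

*Proof.* We claim that $s_u^{(t)}$ depends only on the class of $u$, and that $m_{uv}^{(t)}$ depends only on the ordered pair of classes of $u$ and $v$. This holds for $t=0$. If it holds for $t-1$, the first equation gives the claim for the messages at time $t$. By equitability, twins then receive the same multiset of messages, so the second equation gives the claim for the states. ∎

## 5 Design of the Twin Attack

The benign region consists of *clouds* of hubs arranged along an expander. Suppose cloud $x$ has $N$ hubs, each with $\beta$ links to cloud $y$, and each hub of $y$ has $\beta'$ links back. Then $y$ has $N\beta/\beta'$ hubs.

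The attacker turns victims into additional links and so raises $\beta/\beta'$ slightly above 1. This makes room in $y$ for Sybil hubs that look like the benign ones. It repeats this in each layer moving away from the labels.

### 5.1 Parameters

We use the following standard fact [15], [16]. There is an absolute $\lambda\in(0,1]$ such that, for every large even $K$, some simple cubic graph $X$ on $K$ vertices satisfies
$$\sum_{xy\in E(X)}(f_x-f_y)^2\ge\lambda\sum_xf_x^2\quad\text{whenever }\sum_xf_x=0.\tag{1}$$

Put $c_0=\lambda/612$. Fix $0<\varepsilon\le1/2$, let $n$ be sufficiently large in terms of $\varepsilon$, and assume that the integers $d,g$ and the real $\gamma$ satisfy
$$1\le d\le n^{\varepsilon/2},\qquad 0<\gamma\le c_0\varepsilon/d,\qquad g\le\gamma dn.\tag{H}$$
We treat two cases together.

- **Case I (arbitrary labels):** $g\ge n^{2/3+\varepsilon}$, and $L$ is any set with $1\le|L|\le g^3/n^{2+2\varepsilon}$, chosen after $B$.
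- **Case II (one designated label):** $g\ge n^{1/2+\varepsilon}$, and $L$ is a single node specified below.

Set
$$\kappa=\frac{\lambda}{34d\gamma},\qquad a=\Big\lceil\frac{16}{\kappa\rho}\Big\rceil,\qquad r=\begin{cases}2a\lceil n^{\varepsilon/2}\rceil&\text{in Case I},\\ \lceil n^{\varepsilon/2}\rceil&\text{in Case II},\end{cases}\qquad b=ar.$$
Let $K$ be the largest even integer not exceeding $n/((\kappa+2)ab)$.

By (H), $\kappa\ge18/\varepsilon\ge36$ and $\kappa\rho\le1$. Hence $a\le17/(\kappa\rho)$, which gives $\kappa a^2\le9\rho^{-2}$ and $\kappa a^3\le4\rho^{-3}$. So $n/((\kappa+2)ab)$ is at least $\rho^3n^{1-\varepsilon/2}/32$ in Case I and at least $\rho^2n^{1-\varepsilon/2}/36$ in Case II. In both cases,
$$K\ge|L|\,n^{3\varepsilon/2}/40.\tag{2}$$

### 5.2 The Benign Region

**Hubs and ports.** Take $X$ on $K$ vertices satisfying (1), and fix a vertex $x_0$. Each vertex of $X$ becomes a *cloud* with $a$ *hubs*. A hub is a set of $d$ pairwise nonadjacent nodes.

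The other $n-aKd$ nodes are *ports*. Each port belongs to one hub, is adjacent to all $d$ nodes of that hub, and lies in that hub's cloud. Distribute the ports so that any two hubs differ by at most one port, and so that within each cloud other than $x_0$ all hubs have equally many. Since $d\le b$, each hub has between $\kappa b$ and $2\kappa b$ ports.

**Links.** A *link* is an edge between two ports. Each port is in at most one link.

- Give each hub $b$ *self-links*, each joining two of its own ports.
- For each edge $xy$ of $X$, put $r$ links between every hub of $x$ and every hub of $y$.

In Case I this completes $B$. In Case II, let $L$ be one hub node in $x_0$. A few more links are added for this case below.

**Levels.** The set $F$ of *frozen* clouds consists of $x_0$, the clouds that contain a labeled node, and the clouds that contain a port linked to a labeled port. Thus $|F|\le3|L|$, and $F=\{x_0\}$ in Case II. With $D=\lfloor\varepsilon\log_2n\rfloor$, the *level* of cloud $x$ is
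$$j(x)=\min\big\{D,\ \max\{0,\ \mathrm{dist}_X(x,F)-1\}\big\}.$$
Adjacent clouds differ in level by at most one. Frozen clouds and their neighbors have level 0.

For $j\ge0$ define
$$w_j=a+(j\bmod a),\qquad N_j=2^{\lfloor j/a\rfloor}w_j,\qquad k_j=\lceil b/w_j\rceil\le r.$$
Then $N_0=a$. Since $1+z\ge2^z$ on $[0,1]$, we also have
$$\frac{N_{j+1}}{N_j}=\frac{w_j+1}{w_j},\qquad N_j\ge a\,2^{j/a}.\tag{3}$$
The point of this sequence is that it grows exponentially while its consecutive ratios have denominators below $2a$.

**Additional links in Case II.** For each edge of $X$ between levels $j$ and $j+1$, pair the hubs of its two clouds by a bijection. Add $k_jw_j-b<2a$ links between each pair.

Let $b_{xy}=b_{yx}$ be the number of links in $B$ from a hub of $x$ to the cloud $y$. In both cases $b\le b_{xy}\le2b$. A hub therefore uses at most $8b$ ports for links, so there are enough ports. We call its remaining ports *free*.

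### 5.3 The Attack Algorithm

For each edge $xy$ of $X$ we define target link counts. If $j(x)=j(y)$, let $\beta_{xy}=\beta_{yx}=b$. If $j(x)=j$ and $j(y)=j+1$, let
$$\beta_{xy}=k_j(w_j+1),\qquad\beta_{yx}=k_jw_j.$$
By (3), every edge satisfies the balance equation
$$N_{j(x)}\,\beta_{xy}=N_{j(y)}\,\beta_{yx}.\tag{4}$$
Put $e_{xy}=\beta_{xy}-b_{xy}$. For a hub $h$, let $\mu_h$ be $\rho$ times its number of free ports, and let $\nu_h=\lceil(1-\varepsilon/2)\mu_h\rceil$.

**Algorithm 1 (Twin attack).**

1. At each benign hub $h$, keep exactly $\nu_h$ victims among its free ports. Withdraw the edges of all other victims.
2. Create one Sybil $z$. At each benign hub of a cloud $x$, and for each neighbor $y$ of $x$, assign $e_{xy}$ kept victims *toward $y$*. Join the hub's other kept victims to $z$.
3. Add $N_{j(x)}-a$ Sybil hubs to each cloud $x$. Each has $d$ nodes and as many ports as a benign hub of $x$, all of them Sybils. Give it $b$ self-links, assign $\beta_{xy}$ of its ports toward each neighbor $y$, and join as many of its ports to $z$ as a benign hub of $x$ has joined to $z$.
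4. For each edge $xy$ of $X$, link the newly assigned ports of $x$ toward $y$ with those of $y$ toward $x$. Use a perfect matching that never pairs two benign ports.

Appendix B shows that every step can be carried out with probability at least $1-1/n$.

## 6 Theoretical Analysis

We first check that the benign region mixes as required. We then give the lower bound, the matching guarantee, and their consequences.

### 6.1 Mixing of the Benign Region

**Theorem 1.** *Under* (H), *in Case I or Case II, the graph $B$ belongs to $\mathfrak B(n,d,\gamma)$.*

*Proof.* See Appendix A. ∎

### 6.2 Lower Bound for All Local Rules

Let $\delta=n^{-\varepsilon/3}$ and $c_1=\lambda/1156$.

**Theorem 2.** *Assume* (H) *and Case I or Case II. With probability at least $1-1/n$, Algorithm 1 keeps at least $(1-\varepsilon)g$ attack edges and produces a network with an equitable partition that has the following properties.*

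1. *Each labeled node, and the node $z$, forms a class by itself.*
2. *There is a family of* core *classes, each with exactly $R$ Sybils per benign node, where $R\ge e^{c_1\varepsilon\Lambda}-1$.*
3. *The core classes contain all but a $\delta$ fraction of the benign nodes and all but a $3\delta$ fraction of the Sybils.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *On that network, every local rule has both of the following properties.*

- *A threshold that accepts $\phi n$ benign nodes accepts at least $(\phi-\delta)Rn$ Sybils.*
- *The AUC is within $2\delta$ of $1/2$.*

*Proof.* By Lemma 1, an accepted set is a union of classes. It contains at least $(\phi-\delta)n$ benign nodes in core classes, and hence at least $R$ times as many Sybils.

Next, draw a benign node and a Sybil independently and uniformly. Both lie in core classes with probability at least $1-4\delta$. Given this event, their classes are independent and identically distributed, so the conditional AUC is exactly $1/2$. ∎

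### 6.3 A Matching Security Guarantee

The *averaging rule* starts from the indicator of $L$. For $T=\lceil\gamma^{-1}\ln(6n)\rceil$ iterations, it replaces each value by the mean over the node's neighbors. Call the final value $\psi_u$, with $\psi_u=0$ at isolated nodes. The score is $p_u=-\psi_u$ if $u$ has degree at least $d$, and $p_u=1$ otherwise. Up to rescaling and the degree test, this is the simplified SybilSCAR-D of [1].

**Theorem 3.** *Let $n\ge6$, $1\le g\le n$, and $B\in\mathfrak B(n,d,\gamma)$, and let $L$ be any nonempty set of benign nodes. With probability at least $0.9$ over $U$, the following holds for every attacker. Some threshold for the averaging rule accepts at least $0.9n$ benign nodes and at most*
$$360\,\frac{g\tau}{d}\,e^{600\Lambda}\ \le\ n\big(e^{960\Lambda}-1\big)$$
*Sybils.*

*Proof.* See Appendix C. ∎

Let $N^*(n,d,\gamma,g)$ be the least $N$ for which some local rule has loss at most $N$ with probability at least $0.9$, for every $B\in\mathfrak B(n,d,\gamma)$, every nonempty $L$, and every attacker.

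**Theorem 4.** *Under* (H), *if $g\ge n^{1/2+\varepsilon}$, then*
$$n\big(e^{c_1\varepsilon\Lambda/4}-1\big)\ \le\ N^*(n,d,\gamma,g)\ \le\ n\big(e^{960\Lambda}-1\big).$$

*Proof.* The upper bound is Theorem 3. For large $n$ we have $\delta\le1/4$, so Theorem 1 and Corollary 1 give $N^*\ge Rn/4$. Finally, $(e^y-1)/4\ge e^{y/4}-1$ by convexity. ∎

### 6.4 Consequences for SybilSCAR

In this subsection, $\varepsilon<1/3$, $d$, and $\gamma\le c_0\varepsilon/d$ are constants, so the benign region is fast mixing. All statements refer to the threat model of Section 3.2.

**Table 1.** Worst-case loss of the best local rule.

| Number of victims | Accepted Sybils |
|---|---|
| $n^{1/2+\varepsilon}\le g\le n/\ln n$ | $\Theta(g\log n)$ |
| $g=Cn/\ln n$, with $1\le C\le\gamma d\ln n$ | $n(e^{\Theta(C)}-1)$ |
| $g=\alpha n$, with constant $0<\alpha\le\gamma d$ | $n^{1+\Theta(\alpha)}$ |

**The logarithmic factor.** In the first row, every local rule loses $\Omega(\log n)$ Sybils per attack edge in the worst case. In particular, any guarantee for SybilSCAR-C or SybilBelief can be at best a constant factor better than the guarantee for averaging.

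**The average Sybil degree.** Attach a clique of $M$ further Sybils to $z$, and put each new node in its own class. Since $z$ is a singleton, the partition remains equitable, and the first part of Corollary 1 still holds. The loss therefore remains $\Omega(g\log n)$.

As $M\to\infty$, however, $d(\mathcal S)\sim M$, so $g\log|V|/d(\mathcal S)\to0$. Hence no local rule has the guarantee $O(g\log|V|/d(\mathcal S))$ in this model. Theorems 3 and 4 show that the correct form for $\Lambda\le1$ is $g\tau/d$.

**Labeled Sybils.** The clique nodes may carry arbitrary priors. Suppose a prescribed number of Sybils is sampled uniformly and labeled after the attack. They all lie in the clique with probability tending to 1 as $M\to\infty$. The lower bound on the loss thus survives the use of both kinds of labels, although the statement about AUC does not.

**Homophily.** If $g=o(n/\log n)$, averaging has loss $o(n)$ with probability at least $0.9$. If $g=Cn/\ln n$ for a large constant $C$, then $R\ge2$ in Theorem 2. The Sybils then outnumber the benign nodes, and every local rule has AUC $1/2\pm o(1)$. Only an $O(1/\log n)$ fraction of that network's edges are attack edges.

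## 7 Conclusion and Future Work

We determined the worst-case performance of the local rule-based framework, up to constants in the exponent, for public labels and $g\ge n^{1/2+\varepsilon}$ under (H). Averaging is optimal in this sense. Improving on it requires a resource outside Definition 2, a weaker attacker, or a stronger assumption on the benign region.

Our lower bound does not cover 1) $g\le\sqrt n$; 2) benign regions of bounded maximum degree; 3) spectral gaps above $c_0\varepsilon/d$; 4) labels hidden from the attacker; or 5) attackers that cannot withdraw any edge.

## Appendix A: Proof of Theorem 1

**Degrees.** Ports have degree $d$ or $d+1$, and hub nodes have degree at least $\kappa b\ge d$. There are at most $dn+n/2$ edges, so the average degree is at most $3d$.

**Notations.** For a function $f$ on $B$ and a sign $\sigma\in\{-1,+1\}$, let
$$\|f\|^2=\sum_v\deg(v)f(v)^2,\qquad Q_\sigma(f)=\sum_{vw\in E(B)}\big(f(v)+\sigma f(w)\big)^2.$$
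Let $\lambda_2$ and $\lambda_n$ be the second largest and the smallest eigenvalue of the random walk. Then
$$1-\lambda_2=\min_{f\text{ nonconstant}}\frac{Q_-(f)}{\min_{\alpha\in\mathbb R}\|f-\alpha\|^2},\qquad1+\lambda_n=\min_{f\ne0}\frac{Q_+(f)}{\|f\|^2}.$$

Let $f_h$ and $V_h$ be the mean and variance of $f$ over the $d$ nodes of hub $h$. We have
$$Q_\sigma(f)=d\sum_h\sum_{v\text{ port of }h}\Big[\big(f(v)+\sigma f_h\big)^2+V_h\Big]+\sum_{\text{links }vw}\big(f(v)+\sigma f(w)\big)^2.\tag{5}$$

**Reduction to hubs.** If $h$ has $P_h$ ports, its $d$ nodes contribute $dP_h(f_h^2+V_h)$ to $\|f\|^2$. A port $v$ of $h$ contributes at most
$$2d\,f(v)^2\le4d\big(f(v)+\sigma f_h\big)^2+4d\,f_h^2.$$
Using $P_h\le2\kappa b$ and (5), we obtain
$$\|f\|^2\le4Q_\sigma(f)+10\,d\kappa b\sum_hf_h^2.\tag{6}$$

**The smallest eigenvalue.** For a self-link $vw$ of $h$,
$$2f_h=\big(f(v)+f_h\big)+\big(f(w)+f_h\big)-\big(f(v)+f(w)\big).$$
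By Cauchy–Schwarz, the three corresponding terms of (5) sum to at least $4f_h^2/3$. Different links use different terms, because the links form a matching. Therefore
$$Q_+(f)\ge\frac{4b}3\sum_hf_h^2\ge\frac{\lambda b}3\sum_hf_h^2.$$

**The second eigenvalue.** Subtract a constant from $f$ so that $\sum_hf_h=0$. This leaves $Q_-(f)$ unchanged. As above, a link between hubs $h$ and $h'$ accounts for at least $(f_h-f_{h'})^2/3$ in $Q_-(f)$.

Let $M_x$ and $W_x$ be the mean and variance of $f_h$ over the hubs of cloud $x$. Then $\sum_xM_x=0$, and (1) gives
$$Q_-(f)\ge\frac{ra^2}3\sum_{xy\in E(X)}\Big[(M_x-M_y)^2+W_x+W_y\Big]\ge\frac{\lambda ra^2}3\sum_x\big(M_x^2+W_x\big)=\frac{\lambda b}3\sum_hf_h^2.$$

For either sign, (6) now yields
$$\|f\|^2\le\Big(4+\frac{30d\kappa}\lambda\Big)Q_\sigma(f)\le\frac{34d\kappa}{\lambda}\,Q_\sigma(f)=\frac{Q_\sigma(f)}\gamma.$$
Thus $1-\lambda_2\ge\gamma$ and $1+\lambda_n\ge\gamma$. In particular, $B$ is connected. ∎

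## Appendix B: Proof of Theorem 2

**Overview.** We show that Algorithm 1 can be carried out, exhibit the equitable partition, and count its core classes.

**Step 1 has enough victims.** Each hub has at least $(\kappa-8)b\ge\kappa b/2$ free ports. Hence
$$\mu_h\ge\rho\kappa ar/2\ge8r,\qquad\nu_h\ge6r.$$
The number of victims among these ports is hypergeometric with mean $\mu_h$. A hypergeometric variable with mean $\mu$ is at most $(1-\eta)\mu$ with probability at most $e^{-\eta^2\mu/2}$ [17].

So $h$ has fewer than $\nu_h$ victims among its free ports with probability at most $e^{-\varepsilon^2r}\le n^{-2}$. By a union bound, Step 1 succeeds with probability at least $1-1/n$. The rest of the proof is deterministic.

At most $aK(8b+d)\le9abK\le9n/\kappa\le\varepsilon n/2$ nodes are not free ports. The number of kept victims is therefore
$$\sum_h\nu_h\ge(1-\varepsilon/2)^2g\ge(1-\varepsilon)g.$$

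**Steps 2 and 3 are feasible.** Between clouds of equal level, $e_{xy}=0$. Suppose $j(x)=j$ and $j(y)=j+1$.

- In Case II, $e_{yx}=0$ by construction.
- In Case I, $e_{yx}=k_jw_j-b$ lies in $[0,2a)$ and so is at most $r$. It equals 0 when $j=0$, because $w_0=a$ divides $b$.

In both cases, then,
$$0\le e_{yx}\le r,\qquad e_{yx}=0\ \text{ if }j=0,\qquad e_{xy}=e_{yx}+k_j\le2r.\tag{7}$$
Since $X$ is cubic, a hub assigns at most $6r\le\nu_h$ victims in Step 2.

Within an unfrozen cloud, all benign hubs have the same number of ports and the same $\nu_h$. Frozen clouds receive no Sybil hubs. Step 3 is therefore well defined.

**Step 4 is feasible.** For an edge $xy$, the number of newly assigned ports on the side of $x$ is
$$a\,e_{xy}+(N_{j(x)}-a)\beta_{xy}=N_{j(x)}\beta_{xy}-a\,b_{xy}.$$
By (4), the side of $y$ has equally many. If the levels are equal, all these ports are Sybils, and any perfect matching works.

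Suppose $j(x)=j$ and $j(y)=j+1$. We claim that
$$a\,e_{yx}\le(N_j-a)\beta_{xy}.$$
For $j=0$, both sides vanish by (7). For $j\ge1$, the left side is at most $ar=b$, and the right side is at least $b$.

We can thus match the benign ports on the side of $y$ to distinct Sybil ports on the side of $x$. All remaining ports on the side of $y$ are Sybils, so any completion of the matching is valid. Each kept victim gains exactly one edge, which goes to a Sybil, and $B$ is unchanged.

**The partition.** For each unfrozen cloud $x$, form the following classes, omitting empty ones. Each class contains both the benign and the Sybil nodes that fit its description.

- All hub nodes of $x$.
- The self-linked ports of $x$.
- The ports of $x$ joined to $z$.
- The ports of $x$ with no neighbor outside their hub.
- For each unfrozen neighbor $y$, the ports of $x$ linked to ports of $y$.
- For each hub $h$ of a frozen neighbor, the set $I(x,h)$ of ports of $x$ linked to ports of $h$. Their partners form a separate class $O(h,x)$.

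Every remaining node, including $z$, is a singleton.

A labeled node lies in a frozen cloud. It is not in any $O(h,x)$, since otherwise $x$ would be frozen. It is therefore a singleton, which proves property 1.

**Equitability.** Singleton classes impose no condition. There are three other kinds of class.

- *Hub nodes of an unfrozen cloud $x$.* The neighbors of such a node are the ports of its hub. By Steps 1–3, all hubs of $x$ have equally many ports in each class. In particular, each has $\beta_{xy}$ ports linked to an unfrozen neighbor $y$. If $x$ has a frozen neighbor, then $x$ has level 0 and no Sybil hubs, and each of its hubs has exactly $r$ ports in each $I(x,h)$.
- *Ports of an unfrozen cloud $x$.* Each has $d$ neighbors among the hub nodes of $x$. Its class determines whether it has one further neighbor, and the class of that neighbor.
- *Ports in $O(h,x)$.* Each is adjacent to all $d$ nodes of $h$, to one node of $I(x,h)$, and to nothing else.

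The partition is therefore equitable.

**Core classes.** The core classes are those inside clouds of level $D$. Such a cloud has $a$ benign hubs and $N_D-a$ Sybil hubs, and every hub contributes equally to each class. Each core class thus has exactly $R=N_D/a-1$ Sybils per benign node.

By (3), $D\ge(\varepsilon/2)\log_2n$, and $a\le17/(\kappa\rho)$,
$$\ln(1+R)\ge\frac{D\ln2}a\ge\frac{\varepsilon\ln n}2\cdot\frac{\lambda\rho}{578\,d\gamma}=c_1\varepsilon\Lambda.$$
This proves property 2.

A cloud of level below $D$ is within distance $D$ of $F$. Since $X$ is cubic, there are at most $3|F|2^D\le9|L|n^\varepsilon$ such clouds. Each has at most $2n/K$ benign nodes. By (2), together they contain at most $720\,n^{1-\varepsilon/2}\le\delta n$ benign nodes.

Each of these clouds has at most $R$ Sybils per benign node. Counting $z$, at most $R\delta n+1$ Sybils lie outside the core classes. Since $Rn\ge n/a\ge K\ge1/\delta$, this number is at most $2R\delta n$. The core classes contain at least $R(1-\delta)n$ Sybils, so the fraction outside is at most $2\delta/(1-\delta)\le3\delta$. This proves property 3. ∎

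## Appendix C: Proof of Theorem 3

**Overview.** We bound most benign values from below and the degree-weighted sum of Sybil values from above. The events we use depend only on $U$, so the bounds hold for all attackers at once.

**Notations.** Let $P_B$ and $P_G$ be the random-walk matrices of $B$ and $G$, so that $\psi_u=P_G^T(u,L)$. Volumes are sums of degrees in $B$. Put
$$\pi(v)=\frac{\deg_B(v)}{\mathrm{Vol}(B)},\qquad Y=\frac{\rho T}d.$$
Since $n\ge6$, we have $T\le3\tau$ and hence $Y\le3\Lambda$.

The standard spectral estimate for reversible chains [18] is
$$\left|\frac{P_B^T(u,v)}{\pi(v)}-1\right|\le\frac{(1-\gamma)^T}{\min_w\pi(w)}.$$
Here $\min_w\pi(w)\ge1/(3n)$, so the right side is at most $1/2$. Thus $P_B^T(u,L)\ge\pi(L)/2$ for every benign $u$.

**Values in the benign region.** For a walk $\omega=(\omega_0,\dots,\omega_T)$ in $B$, let $H(\omega)$ be the number of indices $i<T$ with $\omega_i\in U$. A victim's degree increases by at most one, and $d/(d+1)\ge e^{-1/d}$. The probability of $\omega$ in $G$ is therefore at least $e^{-H(\omega)/d}$ times its probability in $B$.

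Let $H_u$ be the mean of $H(\omega)$ for the walk in $B$ that starts at $u$ and is conditioned to end in $L$. Jensen's inequality gives
$$\psi_u\ge\tfrac12\,\pi(L)\,e^{-H_u/d}.$$
The law of this conditioned walk does not depend on $U$, so $\mathbb E_U H_u=\rho T$.

By Markov's inequality, the expected fraction of benign nodes with $H_u>200\rho T$ is at most $1/200$. By Markov's inequality again, this fraction is at most $0.1$ with probability at least $0.95$. In that event, at least $0.9n$ benign nodes satisfy
$$\psi_u\ge\psi^*:=\tfrac12\,\pi(L)\,e^{-200Y}.\tag{8}$$

**Values in the Sybil region.** A walk that starts at $v\in L$ and ends in $\mathcal S$ must leave $B$ for the first time at some victim. At a victim, it leaves with probability at most $1/(d+1)$. Walks inside $B$ are no more likely in $G$ than in $B$, so
$$P_G^T(v,\mathcal S)\le\frac1{d+1}\sum_{i<T}P_B^i(v,U).$$
By reversibility and $\deg_G(v)\le\frac{d+1}d\deg_B(v)$,
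$$\sum_{u\in\mathcal S}\deg_G(u)\,\psi_u=\sum_{v\in L}\deg_G(v)\,P_G^T(v,\mathcal S)\le\frac1d\sum_{v\in L}\deg_B(v)\sum_{i<T}P_B^i(v,U).$$
The last expression depends only on $U$ and has expectation $\mathrm{Vol}(L)\,Y$. With probability at least $0.95$, therefore,
$$\sum_{u\in\mathcal S}\deg_G(u)\,\psi_u\le20\,\mathrm{Vol}(L)\,Y.\tag{9}$$

**Security guarantee.** Both events hold with probability at least $0.9$. Take the threshold $\theta=-\psi^*$. By (8), it accepts at least $0.9n$ benign nodes.

Every accepted Sybil has degree at least $d$ and value at least $\psi^*$. By (9), the number of accepted Sybils is at most
$$\frac{20\,\mathrm{Vol}(L)\,Y}{d\,\psi^*}=\frac{40\,\mathrm{Vol}(B)}d\,Ye^{200Y}\le360\,n\Lambda\,e^{600\Lambda}.$$
Finally, $n\Lambda=g\tau/d$, and
$$360\Lambda\,e^{600\Lambda}\le\big(e^{360\Lambda}-1\big)e^{600\Lambda}\le e^{960\Lambda}-1.\qquad∎$$
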